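\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\x{{\bf x}}
\def\k{{\bf k}}
\def\z{{\bf z}}
\def\A{{\mathcal A}}
\def\D{{\mathcal D}}
\def\T{{\mathcal T}}
\def\R{{\mathcal R}}
\def\one{{\bf 1}}
\def\Prob{\mathsf{Prob}}
\def\TV{\mathsf{TV}}
\def\gh{\widehat{g}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\eref#1{(\ref{#1})}

\title{Sharp limits for the estimation of witness functions\\ with an arbitrary marginal distribution}
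\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider i.i.d.\ samples $\{(\x_i,y_i)\}_{i=1}^M\subset\RR^q\times[-1,1]$, where the $\x_i$'s have density $f$ and the regression function is $F$.
The Hermite witness function of Mhaskar, Cloninger, and Cheng estimates $g=Ff$ uniformly at the rate $(\log M/M)^{1/\rho}$, $\rho=2+2q/\gamma$, assuming only that $g$ has smoothness $\gamma$.
Although this is slower than the classical nonparametric rate, we prove that no estimator has a better exponent.
We find the optimal dependence on the confidence level and, on H\"older classes, the exact constant at high confidence.
Our main result concerns a distribution that stays fixed while the sample grows.
The minimax value of $\sum_{M\le N}\EE\|\gh_M-g\|_\infty^\rho$ is of order $\log N$ for linear estimators, and is bounded if $f$ is known.
For arbitrary estimators and unknown $f$, its exact order is $\log^*N$, the number of times the logarithm must be applied to bring $N$ down to $1$.
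\end{abstract}

\section{Introduction}
Many questions in classification ask where one class outweighs another.
The data are independent samples $\{(\x_i,y_i)\}_{i=1}^M$ from an unknown distribution $\tau$, with $\x_i\in\RR^q$ and $|y_i|\le1$.
If $f$ is the density of the marginal distribution $\mu^*$ of $\x$, and $F(\x)=\EE_\tau(y|\x)$, then the relevant object is the product
$$
g=Ff.
$$
For two equally likely classes labeled $\pm1$, it is half the difference of the class densities.
An estimator of $g$ is called a \textbf{witness function}.

Mhaskar, Cloninger, and Cheng \cite{mcc} construct a witness function from a localized Hermite kernel.
They prove that if $g$ has smoothness $\gamma$ on a cube, then the uniform error there is, with high probability, at most a constant multiple of
\be\label{mccrate}
\left(\frac{\log M}{M}\right)^{1/\rho},\qquad \rho=\frac{2\gamma+2q}{\gamma}.
\ee
The classical rate for the uniform estimation of a density is $(\log M/M)^{\gamma/(2\gamma+q)}$ \cite{khas,stone}.
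The classical exponent appears also, up to an arbitrarily small loss, in the $L^2$ bounds of Sugiyama et al.\ \cite{sugiyama} for a difference of densities.
It appears again in Mhaskar's later work on Hermite kernels on manifolds \cite{direct}, where the estimates involve $\|f\|_\infty$.
One might therefore blame the exponent in \eref{mccrate} on the use of Hoeffding's inequality in \cite{mcc}.
However, \cite[Theorem~3.1]{mcc} has an unusual feature: its hypotheses involve only the product $Ff$, and $f$ is an \textbf{arbitrary} density.
In contrast, the study of smooth density differences in \cite{lee}, for example, assumes some smoothness of each density.
We know of no earlier matching lower bound under the hypotheses of \cite{mcc}.

In this paper, we determine how far \eref{mccrate} can be improved under these hypotheses.
For a given sample size and failure probability $\delta$, the optimal error is of order $(\log(1/\delta)/M)^{1/\rho}$, and the Hermite estimator attains it on all of $\RR^q$.
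On H\"older classes we find the exact constant as $\delta\to0$.
The obstruction is a small cube that holds much of the data, with labels that are nearly pure noise.

The size of this cube depends upon $M$.
Once the sample is larger, an estimator can locate the cube, discard it, and recover $g$ from the surrounding data.
So the minimax rate does not tell us how the error decays along a growing sample from \textbf{one} distribution.
Since the minimax value of $\EE\|\gh_M-g\|_\infty^\rho$ is of order $1/M$, the cumulative risk
\be\label{cumrisk}
\sum_{M=1}^N\EE_\tau\|\gh_M-g\|_\infty^\rho
\ee
measures on how many dyadic ranges of sample sizes a single $\tau$ can be as hard as the worst case.
The rate \eref{mccrate} corresponds to $(\log N)^2$.
We prove that the minimax value of \eref{cumrisk} has the following orders.
\begin{enumerate}
\item It is $\log N$ for linear estimators, among which the Hermite estimator is optimal.
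\item It is $\log^*N$ for arbitrary estimators. Here $\log^*N$ is the least number of applications of $\log_2$ that takes $N$ to a number $\le1$.
\item It is bounded if $f$ is known. In this case, summability characterizes the lower rates that a fixed marginal distribution can force.
\end{enumerate}
The second statement is our main result.
The reason for it is that mass used to hide $g$ at one scale can be used again at finer scales only if it is split into so many clusters that the sample cannot detect them.
To be useful, these clusters must all serve different scales, and the sample size needed to reach these scales is exponential in their number.

Several of our tools are borrowed.
The link between exact minimax constants and extremal problems is due to Korostelev \cite{korostelev} and Donoho \cite{donoho}; see \cite{kornuss} for densities and \cite{donoholiu} for the underlying modulus of continuity.
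The extremal problem in the first three of these papers has an $L^2$ constraint, while ours has an $L^1$ constraint.
An $L^1$ constraint also governs density estimation under arbitrary contamination \cite{liugao}.
Minimax quantiles are studied in general in \cite{mvs}.
The argument for Theorem~\ref{ratetheo}(a) is the one used for the maximum mean discrepancy in \cite{gretton}.
Our partitions are statistically equivalent blocks in the sense of Tukey \cite{tukey}.
The passage from random signs to an individual lower bound by Fatou's lemma follows \cite{agk}, and we use the familiar birthday argument to compare a random mixture with its mean.
As far as we know, the packing estimate in Lemma~\ref{packlemma}, the iterated construction in Section~\ref{lowersect}, and the resulting $\log^*$ law are new.

Section~\ref{backsect} collects the notation and the facts we need about Hermite expansions.
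The theorems are stated in Section~\ref{mainsect}, the optimal nonlinear estimator is described in Section~\ref{algsect}, and all proofs are in Section~\ref{pfsect}.

\section{Background and notation}\label{backsect}
\subsection{Hermite kernels}
Let $\{\psi_\k\}_{\k\in\ZZ_+^q}$ be the orthonormal Hermite functions on $\RR^q$.
They satisfy $\mathcal N\psi_\k=|\k|_1\psi_\k$, where $\mathcal N=(-\Delta+|\x|^2-q)/2$.
For an integer $n\ge1$ and a compactly supported $G:[0,\infty)\to\RR$, put
$$
\Pi_n^q=\mathsf{span}\{\psi_\k:|\k|_1<n^2\},\qquad
\Phi_n(G;\x,\z)=\sum_{\k}G\left(\frac{\sqrt{|\k|_1}}{n}\right)\psi_\k(\x)\psi_\k(\z).
$$
We fix a $C^\infty$ filter $H$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.
We write $\Phi_n(\x,\z)=\Phi_n(H;\x,\z)$ and $\sigma_n(g)(\x)=\int\Phi_n(\x,\z)g(\z)d\z$.
The witness function of \cite{mcc} is
\be\label{hermest}
\widehat F_n(\x)=\frac1M\sum_{i=1}^My_i\Phi_n(\x,\x_i).
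\ee

\noindent\textbf{Constant convention:}
The number $\gamma>0$ is fixed throughout.
The symbols $c,c_0,c_1,\ldots$ stand for positive constants that depend only on $q$, $\gamma$, and $H$, unless further arguments are shown.
The value of $c$ may change from one use to the next.
We write $A\sim B$ if $A\le cB$ and $B\le cA$. \qed

We use two known facts.
For part (a) below, see \cite{petxu}, and also \cite[Lemma~2.1]{mcc} for $G=H$.
For part (b), see \cite{mhasbk} and \cite[Proposition~2.1]{mcc}.

\begin{prop}\label{hermprop}
{\rm (a)} If $G$ is $C^\infty$, compactly supported, and constant near $0$, then
$$
|\Phi_n(G;\x,\z)|\le\frac{c(G)n^q}{\max(1,(n|\x-\z|)^{q+1})}.
$$
In particular, the operators with these kernels are bounded on $L^\infty$, uniformly in $n$.\\
{\rm (b)} If $P\in\Pi_n^q$, then each first order partial derivative of $P$ is in $\Pi_{n+1}^q$, and is bounded by $cn\|P\|_\infty$.
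\end{prop}

\subsection{Smoothness classes}
For a bounded continuous function $g$, let
$$
\|g\|_{W_\gamma}=\|g\|_\infty+\sup_{n\ge1}n^\gamma\|g-\sigma_n(g)\|_\infty.
$$
This is an equivalent norm for the class $W_{\infty,\gamma}$ of \cite{mcc}, and it dominates the local norms used there up to a constant factor.
We abbreviate
\be\label{params}
\rho=2+\frac{2q}{\gamma},\qquad t=\frac\rho2,\qquad\beta=1-\frac1t,\qquad v_j=(2^{-j\gamma})^\rho=2^{-j(2\gamma+2q)}.
\ee

For $j\ge0$, let $\D_j$ be the partition of $\RR^q$ into half-open dyadic cubes of side $2^{-j}$, and let $U=[0,1)^q$.
The volume of a set $Q$ is denoted by $|Q|$, and $\chi_Q=\one_Q/|Q|$ is the uniform density on $Q$.
Fix a $C^\infty$ function $\phi$ with values in $[0,1]$, supported in the interior of $U$, and equal to $1$ at its center.
For $Q=\z+2^{-j}U\in\D_j$, put $u_Q(\x)=2^{-j\gamma}\phi(2^j(\x-\z))$.
The next lemma, proved in Section~\ref{smoothpfsect}, lists the properties of the norm that we need.

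\begin{lemma}\label{smoothlemma}
{\rm (a)} If $\|g\|_{W_\gamma}\le1$ and $Q\in\D_j$, there is a polynomial $p$ of total degree $\le\lfloor\gamma\rfloor$ with $|g-p|\le c2^{-j\gamma}$ on $Q$.\\
{\rm (b)} There is a constant $\alpha\in(0,1/8]$ such that $\|g\|_{W_\gamma}\le1/4$ whenever
\be\label{bumpsum}
g=\alpha\sum_{j\ge0}\omega_ju_{Q_j},\qquad Q_j\in\D_j,\quad Q_j\subseteq U,\quad|\omega_j|\le1.
\ee
\end{lemma}

An exact constant requires a seminorm that scales exactly.
With $m=\lceil\gamma\rceil-1$, let
\be\label{kappadef}
[u]=\max_{|\k|_1=m}\sup_{\x\ne\z}\frac{|D^\k u(\x)-D^\k u(\z)|}{|\x-\z|^{\gamma-m}},\qquad
\kappa=\sup\{u({\bf 0}):u\in C^m(\RR^q),\ [u]\le1,\ \|u\|_1\le1\}.
\ee

\subsection{Distributions and estimators}
All distributions $\tau$ below are on $\RR^q\times[-1,1]$, and their marginal $\mu^*$ on $\RR^q$ has a density $f$.
We write $g_\tau=Ff$.
Let $\T_\gamma$ be the set of $\tau$ with $\|g_\tau\|_{W_\gamma}\le1$, and $\T_\gamma(f)$ the subset with a given marginal density $f$.
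Let $\mathcal H_\gamma$ be the set of $\tau$ with $[g_\tau]\le1$.
If $f$ is a probability density and $|g|\le f$, then $\tau[f,g]$ denotes the distribution with labels $y=\pm1$ and density $(f(\x)+yg(\x))/2$.
Its marginal density is $f$, and $g_{\tau[f,g]}=g$.

An estimator $\gh_M$ is a function on $\RR^q$ depending measurably on $M$ independent samples from $\tau$.
It is \textbf{linear} if it has the form \eref{hermest} with any bounded, measurable, non-random kernel $K_M$ in place of $\Phi_n$.
We define
$$
\R(\gh_M,\tau)=\EE_\tau\|\gh_M-g_\tau\|_\infty^\rho,\qquad
\R_M^*(f)=\inf_{\gh_M}\sup_{\tau\in\T_\gamma(f)}\R(\gh_M,\tau).
$$
For a class $\T$ of distributions, $\mathcal E_M(\delta;\T)$ is the infimum of the numbers $\eta$ for which some estimator satisfies $\Prob_\tau(\|\gh_M-g_\tau\|_\infty>\eta)\le\delta$ for all $\tau\in\T$.

\section{Limits of recovery}\label{mainsect}
We begin with a fixed sample size.

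\begin{theorem}\label{ratetheo}
{\rm (a)} For every $\tau$, all integers $M,n\ge1$, and $0<\delta<1$,
\be\label{nolog}
\Prob_\tau\left(\|\widehat F_n-\sigma_n(g_\tau)\|_\infty>cn^q\sqrt{\frac{\log(2/\delta)}{M}}\right)\le\delta.
\ee
{\rm (b)} If $e^{-M}\le\delta\le1/4$, then
$$
\mathcal E_M(\delta;\T_\gamma)\sim\left(\frac{\log(1/\delta)}{M}\right)^{1/\rho}.
$$
The upper bound is attained by $\widehat F_n$ with $n=\lceil(M/\log(1/\delta))^{1/(2\gamma+2q)}\rceil$.
The lower bound holds already for the error at one point of $U$, and for distributions with $f\in C^\infty$ and $F$ constant.
\end{theorem}

\begin{rem}
{\rm
The failure probability in \cite[Theorem~3.1]{mcc}, on a fixed cube of radius $r$, is $\delta(r/n)^q$, which is polynomially small in $M$.
At that level, part (b) shows that \eref{mccrate} is optimal, including the logarithm.
At a fixed level the logarithm can be removed.
Since \eref{nolog} holds on all of $\RR^q$, it combines with the local approximation bounds of \cite{mcc} on all cubes at once.
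No restriction on their radii and no Videnskii inequality is needed.
\qed}
\end{rem}

\begin{theorem}\label{consttheo}
We have $0<\kappa<\infty$. If $\delta=\delta_M\to0$ and $\log(1/\delta)=o(M)$ as $M\to\infty$, then
$$
\mathcal E_M(\delta;\mathcal H_\gamma)=(\kappa+o(1))\left(\frac{2\log(1/\delta)}{M}\right)^{1/\rho}.
$$
If $\gamma\le1$, then $\kappa=\bigl((\gamma+q)/(\gamma V_q)\bigr)^{\gamma/(\gamma+q)}$, where $V_q$ is the volume of the Euclidean unit ball.
\end{theorem}

In our main theorem, the same distribution is used for all sample sizes.

\begin{theorem}\label{maintheo}
For $N\ge2$,
\begin{align}
\inf_{(\gh_M)\ {\rm linear}}\ \sup_{\tau\in\T_\gamma}\ \sum_{M=1}^N\R(\gh_M,\tau)&\sim\log N,\label{linearlaw}\\
\inf_{(\gh_M)}\ \sup_{\tau\in\T_\gamma}\ \sum_{M=1}^N\R(\gh_M,\tau)&\sim\log^*N.\label{starlaw}
\end{align}
The order in \eref{linearlaw} is attained by $\widehat F_n$ with $n=\lceil M^{1/(2\gamma+2q)}\rceil$.
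The order in \eref{starlaw} is attained by the estimators of Algorithm~\ref{trimalg}, which do not depend upon $N$ and satisfy
\be\label{window}
\sum_{M=N}^{2^N}\R(\gh_M,\tau)\le c,\qquad N\ge1,\quad\tau\in\T_\gamma.
\ee
\end{theorem}

The growth in \eref{starlaw} is due entirely to not knowing $f$, as the next theorem shows.

\begin{theorem}\label{knowntheo}
{\rm (a)} For every probability density $f$ on $\RR^q$, $\ \sum_{M=1}^\infty\R_M^*(f)\le c$.\\
{\rm (b)} Let $(a_M)$ be positive and non-increasing, with $\sum a_M\le1$.
Then there is a density $f$ such that $\R_M^*(f)\ge ca_M$ for all $M$.
Moreover, for every sequence of estimators there is a single $\tau\in\T_\gamma(f)$ with
$$
\limsup_{M\to\infty}\Prob_\tau\left(\|\gh_M-g_\tau\|_\infty\ge ca_M^{1/\rho}\right)\ge1/4.
$$
\end{theorem}

\begin{rem}
{\rm
Fix $\tau\in\T_\gamma$ and $A>0$.
By \eref{window}, the sum of $1/M$ over those $M\in[\log_2N,N]$ for which $\R(\gh_M,\tau)>A/(M\log M)$ is at most $cA^{-1}\log N$.
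Hence, outside a set of sample sizes of upper logarithmic density $\le c/A$, the expected error is at most $(A/(M\log M))^{1/\rho}$.
In this sense, the logarithm in \eref{mccrate} can be moved to the denominator.
On the other hand, Theorem~\ref{knowntheo}(b) shows that for no $\epsilon>0$ can the error be $O((M\log^{1+\epsilon}M)^{-1/\rho})$ for every $\tau$, even if $f$ is known and the constant may depend upon $\tau$.
\qed}
\end{rem}

\begin{rem}
{\rm
The power $\rho$ is the only one for which \eref{cumrisk} distinguishes the three situations.
With a power $p>\rho$ the minimax sum is bounded in all of them, and with $0<p<\rho$ it is of order $N^{1-p/\rho}$ in all of them.
This follows from \eref{nolog} and from Lemma~\ref{signlemma} below with $w=1$.
\qed}
\end{rem}

\begin{rem}
{\rm
Our lower bounds use noisy labels and densities $f$ with no common upper bound, both of which are allowed in \cite[Theorem~3.1]{mcc}.
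They do not apply to the generative case $y\equiv1$, where $f=g$ is bounded and the classical rate holds.
All our estimators use the value of $\gamma$.
\qed}
\end{rem}

\section{Algorithms}\label{algsect}
\subsection{The trimmed estimator}\label{trimsect}
The estimator discards the most crowded part of the space and fits local polynomials to the rest.
To define the crowded part, we first order the points of $\RR^q$.
Enumerate the cubes of $\D_0$ as $U_0,U_1,\ldots$.
For $\x\in U_i$, let $T(\x)-i\in[0,1)$ be obtained by interleaving the binary digits of the fractional parts of the coordinates of $\x$, using expansions that do not end in an infinite string of $1$'s.
The cubes of $\D_j$ are exactly the preimages under $T$ of the dyadic intervals of length $2^{-jq}$.
Hence $T$ carries the Lebesgue measure on $\RR^q$ to that on $[0,\infty)$.
A \textbf{segment} is the preimage of an interval.

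Cut $[0,\infty)$ into $k$ intervals of positive length, and number the corresponding segments $S_1,\ldots,S_k$ so that $|S_1|\le\cdots\le|S_k|=\infty$.
Let $s_0=0$ and $s_i=|S_1|+\cdots+|S_i|$.
For $j\ge0$ and $Q\in\D_j$, define
\be\label{trimdef}
E_j=\bigcup\{S_i:s_i\le2^{-jq-1}\},\qquad Q'=Q\setminus E_j,\qquad\nu(Q)=\#\{i:S_i\subseteq Q'\}.
\ee
Thus $|Q'|\ge|Q|/2$. Let
\be\label{bdef}
b_j=\frac1k\Bigl(\sum_{Q\in\D_j}\nu(Q)^t\Bigr)^{1/t},\qquad B_j=b_j+k^{-\beta}+v_j^{\beta/(1+\beta)},\qquad
j(M)=\max\{j\ge0:B_j\le3Mv_j\}.
\ee
The last set contains $0$ because $b_0\le1$. It is finite because each of its elements satisfies
\be\label{jbound}
v_j^{-1/(1+\beta)}\le3M.
\ee

For $Q\in\D_{j(M)}$, let $\{e_{Q,a}\}_a$ be a basis for the polynomials of total degree $\le\lfloor\gamma\rfloor$ that is orthonormal with respect to the Lebesgue measure on $Q'$.
Given a set $I$ of $m\in[M/2,M]$ sample indices, the \textbf{trimmed estimator} is
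\be\label{trimest}
\gh_M(\x)=\frac1m\sum_{i\in I}y_i\one_{Q'}(\x_i)\sum_ae_{Q,a}(\x_i)e_{Q,a}(\x),\qquad\x\in Q\in\D_{j(M)}.
\ee

\subsection{Choice of the segments}\label{choicesect}
The segments should have nearly equal probabilities.
We obtain them from an initial part of the sample, and renew them only at widely separated times.
Let $\varphi(k)=\lceil2^{k^\beta}\rceil$.
Fix $k_1\ge2$ so that $\varphi(k)>k$ and $\varphi(\varphi(k))\ge2^{2k^2}$ for all $k\ge k_1$.
Put $k_{r+1}=\varphi(k_r)$ and $N_r=2k_r^2$. Then
\be\label{epochs}
\log(2N_{r+1})\le ck_r^\beta,\qquad N_{r+2}\ge2^{N_r}.
\ee

\begin{algorithm}[h]
\caption{The trimmed witness function for an unknown marginal distribution.}\label{trimalg}
\begin{algorithmic}[1]
\item[{\rm a)}] \textbf{Input:} Samples $\{(\x_i,y_i)\}_{i=1}^M$ and the smoothness $\gamma$.
\item[{\rm b)}] \textbf{Output:} An estimator $\gh_M$ of $g_\tau$.
\STATE If $M<N_1$, return $\gh_M\equiv0$.
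\STATE Find $r$ with $N_r\le M<N_{r+1}$, and set $k\gets k_r$.
\STATE Sort $T(\x_1),\ldots,T(\x_{k^2})$. Cut $[0,\infty)$ at the values of ranks $k,2k,\ldots,(k-1)k$, assigning each cut point to the interval on its left.
\STATE With the resulting segments, compute $j(M)$ from \eref{trimdef} and \eref{bdef}.
\STATE \textbf{Return:} \eref{trimest} with $I=\{k^2+1,\ldots,M\}$.
\end{algorithmic}
\end{algorithm}

\section{Proofs}\label{pfsect}
After proving Lemma~\ref{smoothlemma}, we give two testing bounds in Section~\ref{testsect} and treat a fixed sample size in Section~\ref{fixedsect}.
The upper bounds in Theorems~\ref{maintheo} and~\ref{knowntheo} are proved in Section~\ref{uppersect}.
There, $b_j$ measures the noise left at level $j$ after trimming, and the key point is that $\sum_jb_j$ is bounded for every choice of segments.
The error $k^{-\beta}$ per level, caused by using only $k$ segments, is then harmless for $k^\beta$ levels.
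The matching constructions are in Section~\ref{lowersect}.

\subsection{Proof of Lemma~\ref{smoothlemma}}\label{smoothpfsect}
(a) Let $d=\lfloor\gamma\rfloor$, $P_0=\sigma_1(g)$, and $P_l=\sigma_{2^l}(g)-\sigma_{2^{l-1}}(g)$ for $l\ge1$.
Then $g=\sum P_l$, $P_l\in\Pi_{2^l}^q$, and $\|P_l\|_\infty\le c2^{-l\gamma}$.
By Proposition~\ref{hermprop}(b), the derivatives of $P_l$ of order $d+1$ are bounded by $c2^{l(d+1-\gamma)}$.
Let $p$ be the Taylor polynomial of degree $d$ of $\sum_{l\le j}P_l$ at a point of $Q$. On $Q$,
$$
|g-p|\le c2^{-j(d+1)}\sum_{l\le j}2^{l(d+1-\gamma)}+c\sum_{l>j}2^{-l\gamma}\le c2^{-j\gamma}.
$$

(b) Fix an integer $s>\gamma/2$, and let $G(x)=x^{-2s}(H(x/2)-H(x))$, which vanishes near $0$.
For a compactly supported $u\in C^\infty$, a comparison of Hermite coefficients gives
$$
\sigma_{2n}(u)(\x)-\sigma_n(u)(\x)=n^{-2s}\int\Phi_n(G;\x,\z)\,\mathcal N^su(\z)\,d\z.
$$
We apply Proposition~\ref{hermprop}(a) and sum over $n,2n,4n,\ldots$.
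Since $\sigma_n(u)\to u$ in $L^2$, this yields $\|u-\sigma_n(u)\|_\infty\le cn^{-2s}\|\mathcal N^su\|_\infty$.
If $Q\in\D_j$ and $Q\subseteq U$, then $\|\mathcal N^su_Q\|_\infty\le c2^{j(2s-\gamma)}$.
Together with the boundedness of $\sigma_n$, this gives
$$
\|u_Q-\sigma_n(u_Q)\|_\infty\le c2^{-j\gamma}\min(1,(2^j/n)^{2s}).
$$
The sum of the right hand side over $j$ is at most $cn^{-\gamma}$.
So \eref{bumpsum} has norm at most $c\alpha$, and we take $\alpha$ small. \qed

\subsection{Two point estimates}\label{testsect}
\begin{lemma}\label{coinlemma}
Let $u$ be continuous, $0<\|u\|_1\le\epsilon\le1/2$, $f=|u|/\|u\|_1$, and $\tau_\pm=\tau[f,\pm u]$.
For every estimator and every point $\z$,
$$
\max_\pm\Prob_{\tau_\pm}\bigl(|\gh_M(\z)\mp u(\z)|\ge|u(\z)|\bigr)\ge\frac38(1-\epsilon^2)^{M/2}\exp(-3\epsilon\sqrt M).
$$
\end{lemma}

\begin{Proof}
We may assume that $\epsilon=\|u\|_1$.
Under $\tau[f,0]$, the variable $X=\sum_iy_i\,\mathrm{sgn}\,u(\x_i)$ is a sum of $M$ independent random signs, so $|X|\le2\sqrt M$ with probability $\ge3/4$.
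The densities of $\tau_\pm^M$ with respect to $\tau[f,0]^M$ are
$$
(1-\epsilon^2)^{M/2}\left(\frac{1+\epsilon}{1-\epsilon}\right)^{\pm X/2}.
$$
Since $\log((1+\epsilon)/(1-\epsilon))\le3\epsilon$, both are at least $(1-\epsilon^2)^{M/2}\exp(-3\epsilon\sqrt M)$ when $|X|\le2\sqrt M$.
The two events in the statement cover the sample space.
So the sum of their probabilities is at least the integral of the smaller density.
\end{Proof}

For a probability density $\pi$ on $U$ and $g$ as in \eref{bumpsum}, write
$$
\tau\langle\pi,g\rangle=\tau[f,g],\qquad f=(\one_U+\pi)/2.
$$
By Lemma~\ref{smoothlemma}(b), $|g|\le\one_U/4\le f/2$ and $\tau\langle\pi,g\rangle\in\T_\gamma$.
We denote the total variation distance by $\TV$.

\begin{lemma}\label{signlemma}
In \eref{bumpsum}, let one coefficient $\omega_j$ be a uniform random sign, with everything else fixed.
Suppose that $\pi\ge w\chi_{Q_j}$ and $M\le w/v_j$, and draw $M$ samples from $\tau\langle\pi,g\rangle$.
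Then every estimator satisfies
$$
\Prob\bigl(\|\gh_M-g\|_\infty\ge\alpha2^{-j\gamma}\bigr)\ge1/4,
$$
where the probability includes the choice of $\omega_j$.
\end{lemma}

\begin{Proof}
Let $p_\pm$ be the densities of one sample for $\omega_j=\pm1$.
Then $|p_+-p_-|=\alpha u_{Q_j}$, and $p_++p_-\ge f/2\ge w2^{jq}/4$ on $Q_j$.
The squared Hellinger distance is therefore
$$
\sum_{y=\pm1}\int(\sqrt{p_+}-\sqrt{p_-})^2d\x\le\sum_{y=\pm1}\int_{Q_j}\frac{(p_+-p_-)^2}{p_++p_-}d\x\le\frac{8\alpha^2v_j}{w}.
$$
This quantity is subadditive under products and dominates $\TV^2$.
So the two laws of the sample are at total variation distance at most $\sqrt8\alpha\le1/2$.
The two functions $g$ are at distance $2\alpha2^{-j\gamma}$, so the probability in question is at least $(1-1/2)/2$.
\end{Proof}

\subsection{Proofs of Theorems~\ref{ratetheo} and~\ref{consttheo}}\label{fixedsect}
\noindent\textsc{Proof of Theorem~\ref{ratetheo}.}
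(a) By Proposition~\ref{hermprop}(a),
$$
D=\sup_\x\sum_{|\k|_1<n^2}\psi_\k(\x)^2\le\sup_\x\Phi_{2n}(\x,\x)\le cn^q.
$$
The Schwarz inequality gives $\|P\|_\infty\le\sqrt D\|P\|_2$ for $P\in\Pi_n^q$.
The functions $y_i\Phi_n(\circ,\x_i)\in\Pi_n^q$ are independent, have mean $\sigma_n(g_\tau)$, and have $L^2$ norm at most $\sqrt D$.
Hence $X=\|\widehat F_n-\sigma_n(g_\tau)\|_2$ satisfies $\EE X^2\le D/M$.
Changing one sample changes $X$ by at most $2\sqrt D/M$.
By McDiarmid's inequality \cite{mcdiarmid}, $X\le\sqrt{D/M}\,(1+\sqrt{2\log(1/\delta)})$ with probability $\ge1-\delta$.
This proves \eref{nolog}.

(b) The upper bound follows from (a) and $\|g_\tau-\sigma_n(g_\tau)\|_\infty\le n^{-\gamma}$.
For the lower bound, put $\epsilon^2=c_0\log(1/\delta)/M$ with $c_0\le1/4$.
As $\log(1/\delta)\ge1$, the bound in Lemma~\ref{coinlemma} is at least $(3/8)\delta^{c_0+3\sqrt{c_0}}$.
If $c_0$ is small enough, this exceeds $\delta$ for all $\delta\le1/4$.
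Let $j$ be the least integer with $2^{-j(\gamma+q)}\le\epsilon$.
Apply the lemma to $u=\alpha u_Q$, where $Q\in\D_j$, $Q\subseteq U$, and $\z$ is the center of $Q$.
Then $\tau_\pm\in\T_\gamma$ and $u(\z)\ge c\epsilon^{2/\rho}$.
Here $f\in C^\infty$ and $F=\pm\|u\|_1$. \qed

\noindent\textsc{Proof of Theorem~\ref{consttheo}.}
We first discretize the extremal problem \eref{kappadef}.
Let $V=\{u\in C^m(\RR^q):[u]<\infty\}$, let $\mathcal C_l$ be the set of cubes of $\D_l$ contained in $[-l,l)^q$, and put
$$
p_l(u)=\sum_{C\in\mathcal C_l}\left|\int_Cu\right|,\qquad\kappa_l=\sup\{u({\bf0}):[u]\le1,\ p_l(u)\le1\}.
$$
For $u\in V$, $p_l(u)$ increases to $\|u\|_1\in[0,\infty]$.
Hence, for all large $l$, $p_l$ is a norm on the polynomials of degree $\le m$.
A function $u\in V$ differs from its Taylor polynomial of degree $m$ at ${\bf0}$ by at most $c[u]|\x|^\gamma$.
So for large $l$ these Taylor polynomials are bounded on the set $\{[u]\le1,\ p_l(u)\le1\}$.
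By the Arzel\`a--Ascoli theorem, this set is compact for local convergence in $C^m$.
These sets decrease to $\{[u]\le1,\ \|u\|_1\le1\}$.
It follows that $\kappa$ is finite and attained, and that $\kappa_l\downarrow\kappa$. Clearly, $\kappa>0$.

For the upper bound, fix a large $l$.
By homogeneity, $|u({\bf0})|\le\kappa_l\max([u],p_l(u))$ on $V$.
Embed $V$ in $V\times\RR^{\mathcal C_l}$ by $u\mapsto(u,(\int_Cu)_C)$, and give the product the seminorm $(u,a)\mapsto\max([u],|a|_1)$.
The Hahn--Banach theorem extends $u\mapsto u({\bf0})$ to the product with norm at most $\kappa_l$.
Thus there are a step function $K=\sum_Ca_C\one_C$ and numbers $A,B\ge0$ with
$$
A+B\le\kappa_l,\qquad\|K\|_\infty\le A,\qquad\left|u({\bf0})-\int Ku\right|\le B[u],\quad u\in V.
$$
Let $\epsilon=\sqrt{2\log(1/\delta)/M}$, $h=\epsilon^{1/(\gamma+q)}$, and $\gh_M(\x)=M^{-1}h^{-q}\sum_iy_iK((\x_i-\x)/h)$.
Taking $u=g_\tau(\x+h\circ)$ shows that the bias is at most $Bh^\gamma$ for $\tau\in\mathcal H_\gamma$.

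The functions $(\x,y)\mapsto y\one_C(\x)$, with $C$ an axis parallel box, form a uniformly bounded Vapnik--Chervonenkis class.
So the expected supremum of their centered empirical means is at most $cM^{-1/2}$ \cite[Sections~2.6 and~2.14]{vdvw}.
Therefore $X=\|\gh_M-\EE\gh_M\|_\infty$ satisfies $\EE X\le c(K)h^{-q}M^{-1/2}$.
Changing one sample changes $X$ by at most $2Ah^{-q}/M$.
By McDiarmid's inequality, $X\le\EE X+Ah^{-q}\epsilon$ with probability $\ge1-\delta$.
As $h^{-q}\epsilon=h^\gamma=\epsilon^{2/\rho}$, we obtain
$$
\mathcal E_M(\delta;\mathcal H_\gamma)\le\left(\kappa_l+\frac{c(K)}{\sqrt{\log(1/\delta)}}\right)\epsilon^{2/\rho}.
$$
Let $M\to\infty$, and then $l\to\infty$.

For the lower bound, let $u$ attain $\kappa$, fix $0<\theta<1$, and now put $h=(\theta\epsilon)^{1/(\gamma+q)}$.
The function $h^\gamma u(\circ/h)$ has seminorm $\le1$, $L^1$ norm $\le\theta\epsilon$, and value $\kappa(\theta\epsilon)^{2/\rho}$ at ${\bf0}$.
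The bound in Lemma~\ref{coinlemma}, with $\theta\epsilon$ in place of $\epsilon$, equals $\delta^{\theta^2+o(1)}$, which exceeds $\delta$ for large $M$.
Let $\theta\to1$.

Finally, let $\gamma\le1$. If $[u]\le1$ and $u({\bf0})=a>0$, then $|u(\x)|\ge(a-|\x|^\gamma)_+$.
The function on the right has seminorm $1$ and integral $\gamma V_qa^{1+q/\gamma}/(\gamma+q)$.
This gives the value of $\kappa$. \qed

\subsection{Upper bounds in Theorems~\ref{maintheo} and~\ref{knowntheo}}\label{uppersect}
We use the notation of Section~\ref{trimsect} for a fixed partition into $k$ segments, and put
$$
\Lambda=k\max_i\mu^*(S_i)\in[1,k].
$$
We will use twice the inequality $|a|_t\le|a|_\infty^\beta|a|_1^{1-\beta}$ for sequences $a$.

\begin{lemma}\label{packlemma}
{\rm (a)} $\sum_{j\ge0}b_j\le c$, where $c$ is independent of $k$ and of the segments.\\
{\rm (b)} For every $j\ge0$, $\ \bigl(\sum_{Q\in\D_j}\mu^*(Q')^t\bigr)^{1/t}\le2\Lambda(b_j+k^{-\beta})$.
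\end{lemma}

\begin{Proof}
(a) For $l\in\ZZ$, let $G_l=\{i:2^l<s_i\le2^{l+1}\}$ and $n_l=\#G_{l-1}+\#G_l$, so that $\sum_ln_l\le2k$.
Every segment of finite volume has its index in some $G_l$.

Suppose that $G_l$ is not empty.
Let $i_0=\min G_l$, and let $i_1\ge0$ be the largest index with $s_{i_1}\le2^{l-1}$.
The indices strictly between $i_1$ and $i_0$ form $G_{l-1}$, so $i_0-i_1\le n_l$.
Since the volumes are non-decreasing,
$$
2^{l-1}<s_{i_0}-s_{i_1}\le n_l|S_{i_0}|\le n_l|S_i|,\qquad i\in G_l.
$$
Let $\nu_l(Q)=\#\{i\in G_l:S_i\subseteq Q'\}$.
For $Q\in\D_j$, a comparison of volumes gives $\nu_l(Q)\le n_l2^{1-l-jq}$.
Also, $\sum_{Q\in\D_j}\nu_l(Q)\le n_l$. Hence
$$
\Bigl(\sum_{Q\in\D_j}\nu_l(Q)^t\Bigr)^{1/t}\le n_l2^{(1-l-jq)\beta}.
$$
If $l+jq\le-2$, all segments with indices in $G_l$ lie in $E_j$, and the left hand side is $0$.
Since $\nu=\sum_l\nu_l$, Minkowski's inequality gives
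$$
k\sum_{j\ge0}b_j\le\sum_ln_l\sum_{j:\,l+jq\ge-1}2^{(1-l-jq)\beta}\le c\sum_ln_l\le ck.
$$

(b) A dyadic cube $Q$ is itself a segment, so at most two of the $S_i$ meet $Q$ without being contained in it.
Let $r_Q$ be the $\mu^*$ measure of the part of $Q$ that they cover.
Every segment contained in $Q$ lies either in $E_j$ or in $Q'$. Hence
$$
\mu^*(Q')\le\Lambda\nu(Q)/k+r_Q.
$$
As $r_Q\le2\Lambda/k$ and $\sum_{Q\in\D_j}r_Q\le1$, the $\ell^t$ norm of $(r_Q)$ is at most $(2\Lambda/k)^\beta\le2\Lambda k^{-\beta}$.
\end{Proof}

\begin{prop}\label{riskprop}
For fixed segments and $\tau\in\T_\gamma$, the estimator \eref{trimest} satisfies $\R(\gh_M,\tau)\le c\Lambda^tv_{j(M)}$. Moreover,
\be\label{levelsum}
\sum_{M=1}^Nv_{j(M)}\le c\bigl(1+k^{-\beta}\log(2N)\bigr),\qquad N\ge1.
\ee
\end{prop}

\begin{Proof}
Let $j=j(M)$ and $Q\in\D_j$.
There is a constant $c_1$ such that, for every polynomial $p\ne0$ of degree $\le\lfloor\gamma\rfloor$, the set $\{\x\in Q:|p(\x)|\le c_1\sup_Q|p|\}$ has volume at most $|Q|/4$.
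This follows by scaling and compactness, because the zero set of such a polynomial has volume $0$.
As $|Q'|\ge|Q|/2$, we deduce that $|e_{Q,a}|\le c|Q|^{-1/2}$ on $Q$.

On $Q$, the function $\EE\gh_M$ is the orthogonal projection of $g_\tau$ onto these polynomials in $L^2(Q')$.
By the bound just proved, this projection has norm at most $c$ on $L^\infty(Q)$.
Lemma~\ref{smoothlemma}(a) now gives $\|\EE\gh_M-g_\tau\|_\infty^\rho\le cv_j$.

Next, $|\gh_M-\EE\gh_M|\le c2^{jq}\sum_a|\zeta_{Q,a}|$ on $Q$, where $\zeta_{Q,a}$ is the centered average of the $m$ independent variables $|Q|^{1/2}y_i\one_{Q'}(\x_i)e_{Q,a}(\x_i)$.
These are bounded in absolute value by $c\one_{Q'}(\x_i)$.
Rosenthal's inequality \cite{rosenthal} states that $\EE|\sum\xi_i|^\rho\le c\{(\sum\EE\xi_i^2)^{\rho/2}+\sum\EE|\xi_i|^\rho\}$ for independent centered variables $\xi_i$.
It yields
$$
\EE|\zeta_{Q,a}|^\rho\le cm^{-t}\bigl(\mu^*(Q')^t+m^{1-t}\mu^*(Q')\bigr).
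$$
We bound the supremum over $Q$ by the sum, and use Lemma~\ref{packlemma}(b).
Since $2^{jq\rho}=v_j^{1-t}$, $1-t=-\beta t$, and $m\ge M/2$, we arrive at
$$
\R(\gh_M,\tau)\le cv_j+c\Lambda^tv_j\left(\frac{b_j+k^{-\beta}+M^{-\beta}}{Mv_j}\right)^t.
$$
By \eref{jbound}, $M^{-\beta}\le3v_j^{\beta/(1+\beta)}$.
So the numerator is at most $3B_j\le9Mv_j$, which proves the first assertion.

If $j(M)=j$, then $3Mv_{j+1}<B_{j+1}$.
So at most $B_{j+1}/v_{j+1}$ values of $M$ have $j(M)=j$, and together they contribute at most $cB_{j+1}$ to the sum in \eref{levelsum}.
By \eref{jbound}, only levels $j\le c\log(2N)$ occur for $M\le N$.
Now \eref{levelsum} follows from Lemma~\ref{packlemma}(a) and the definition of $B_j$.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{knowntheo}(a).}
The variable $T(\x)$ has a continuous distribution.
So for every $k$ there is a partition into $k$ segments of probability $1/k$ each, depending only on $f$.
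We call it the quantile partition. It has $\Lambda=1$, and Proposition~\ref{riskprop} gives
$$
\sum_{M\le N}\R_M^*(f)\le c(1+k^{-\beta}\log(2N)).
$$
Let $k\to\infty$, and then $N\to\infty$. \qed

\noindent\textsc{Proof of the upper bounds in Theorem~\ref{maintheo}.}
With $n=\lceil M^{1/(2\gamma+2q)}\rceil$, integration of the tail bound \eref{nolog} gives $\R(\widehat F_n,\tau)\le c/M$.
This proves the upper bound in \eref{linearlaw}.

Consider Algorithm~\ref{trimalg} for $N_r\le M<N_{r+1}$, and let $k=k_r$.
The segments are the same for all these $M$, and are independent of the samples used in \eref{trimest}.
Almost surely, each has positive volume and contains exactly $k$ of the first $k^2$ points.
If $\Lambda>4$, one of them contains two consecutive segments of the quantile partition.
The number of the first $k^2$ points in such a pair is binomial with mean $2k$.
By Chernoff's bound, it is $\le k$ with probability at most $e^{-k/4}$. Consequently,
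$$
\EE\Lambda^t\le4^t+k^{t+1}e^{-k/4}\le c.
$$
We apply Proposition~\ref{riskprop} conditionally on the first $k^2$ samples, and use \eref{epochs}, to get
$$
\sum_{N_r\le M<N_{r+1}}\R(\gh_M,\tau)\le c\,\EE\Lambda^t\,\bigl(1+k^{-\beta}\log(2N_{r+1})\bigr)\le c.
$$
The range $M<N_1$ also contributes at most a constant, since $\|g_\tau\|_\infty\le1$.
By \eref{epochs}, an interval $[N,2^N]$ meets at most three of these ranges, and \eref{window} follows.
Finally, $[1,N]$ is covered by $\log^*N$ intervals of the form $[a,2^a]$. \qed

\subsection{Lower bounds in Theorems~\ref{maintheo} and~\ref{knowntheo}}\label{lowersect}
In each proof we choose $\tau\in\T_\gamma$ at random, once for all sample sizes, and bound the averaged risk from below.

\medskip
\noindent\textsc{Proof of the lower bound in \eref{starlaw}.}

\emph{Step 1: the construction.}
Fix an integer $L_1\ge1$ with $2^{-\gamma L_1}\le(2^\gamma-1)/2$, and let
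\be\label{Ldef}
L_{r+1}=\lceil32v_{2L_r}^{-2}\rceil,\qquad J_r=\{L_r+1,\ldots,2L_r\}.
\ee
Then $3L_r\le L_{r+1}\le2^{cL_r}$.
Start with $\pi_0=\one_U$ and $g_0=0$.
At stage $r\ge1$, draw points $\z_j$, $j\in J_r$, independently from the density $\pi_{r-1}$.
Let $Q_j$ be the cube of $\D_j$ containing $\z_j$.
Draw uniform signs $\omega_j$, independent of each other and of all the points, and put
$$
\pi_r=\frac1{L_r}\sum_{j\in J_r}\chi_{Q_j},\qquad g_r=g_{r-1}+\alpha\sum_{j\in J_r}\omega_ju_{Q_j},\qquad\tau_r=\tau\langle\pi_r,g_r\rangle\in\T_\gamma.
$$
Let $\A_r$ be the $\sigma$-field generated by the first $r$ stages.
For $j\in J_r$, the density $\pi_{r-1}$ is constant on the cubes of $\D_j$. Hence
\be\label{martingale}
\EE(\chi_{Q_j}\,|\,\A_{r-1})=\pi_{r-1},\qquad j\in J_r.
\ee
We stop at a stage $R$ to be chosen later, and draw the data from $\tau_R$.

\emph{Step 2: later stages are invisible.}
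We claim that, for $r\ge2$,
\be\label{onestep}
\TV\bigl(\EE(\tau_r^M|\A_{r-1}),\,\tau_{r-1}^M\bigr)\le2M^2/L_r.
\ee
Let $\tau_r'=\tau\langle\pi_r,g_{r-1}\rangle$.
Then $\TV(\tau_r,\tau_r')\le\|g_r-g_{r-1}\|_1\le2^{-L_r}\le1/L_r$.
So replacing $\tau_r^M$ by $(\tau_r')^M$ costs at most $M/L_r$. Further,
$$
\tau_r'=\frac1{L_r}\sum_{j\in J_r}\tau\langle\chi_{Q_j},g_{r-1}\rangle.
$$
A sample from $\tau_r'$ can thus be generated by choosing a uniform index $j\in J_r$, and then drawing from the corresponding term.
With probability at least $1-M^2/L_r$, the $M$ chosen indices are distinct.
Given distinct indices and $\A_{r-1}$, the corresponding cubes are independent.
Since $\tau\langle\pi,g\rangle$ is affine in $\pi$, \eref{martingale} shows that the $M$ samples then have exactly the law $\tau_{r-1}^M$.
This proves \eref{onestep}.

By \eref{onestep}, the convexity of $\TV$, and the triangle inequality, for $1\le r\le R$ and $M\le1/v_{2L_r}$,
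\be\label{invisible}
\TV\bigl(\EE(\tau_R^M|\A_r),\,\tau_r^M\bigr)\le\sum_{l>r}\frac{2M^2}{L_l}\le\frac{4M^2}{L_{r+1}}\le\frac18.
\ee
The later stages also change the target very little. By the choice of $L_1$,
\be\label{smalltail}
\|g_R-g_r\|_\infty\le\frac{\alpha2^{-\gamma L_{r+1}}}{2^\gamma-1}\le\frac\alpha2\,2^{-2\gamma L_r}.
\ee

\emph{Step 3: each stage contributes a constant.}
Let $r\le R$, $j\in J_r$, and $M\le M_j:=1/(L_rv_j)$.
The event
$$
\mathcal B=\{\|\gh_M-g_r\|_\infty\ge\alpha2^{-j\gamma}\}
$$
depends only on the data and the first $r$ stages.
Suppose first that the data are drawn from $\tau_r$.
We condition on all the variables of these stages except $\omega_j$, and apply Lemma~\ref{signlemma} with $w=1/L_r$.
This shows that $\mathcal B$ has probability at least $1/4$.
Since $M_j\le1/v_{2L_r}$, \eref{invisible} shows that it has probability at least $1/8$ when the data are drawn from $\tau_R$.
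On $\mathcal B$, \eref{smalltail} gives $\|\gh_M-g_R\|_\infty\ge\alpha2^{-j\gamma}/2$. Therefore
\be\label{bayes}
\EE\,\R(\gh_M,\tau_R)\ge cv_j,\qquad M\le M_j.
\ee

The intervals $(M_j/2,M_j]$, $j\in J_1\cup\cdots\cup J_R$, are disjoint.
Indeed, $M_{j+1}\ge4M_j$ within a stage, while for $j\in J_r$,
$$
2L_r\le4^{L_r+1}/(2L_r)\le M_j/2,\qquad M_j\le L_{r+1}.
$$
As $M_j\ge4$, each of these intervals contains at least $M_j/4$ integers.
So if $L_{R+1}\le N$, then \eref{bayes} gives
$$
\sup_{\tau\in\T_\gamma}\sum_{M=1}^N\R(\gh_M,\tau)\ge\sum_{M=1}^N\EE\,\R(\gh_M,\tau_R)\ge c\sum_{r=1}^R\sum_{j\in J_r}M_jv_j=cR.
$$
Since $L_{r+1}\le2^{2^{L_r}}$ for all large $r$, we may take $R\ge\frac12\log^*N-c$.
This proves the bound for all large $N$.
For the remaining $N$, the term $M=1$ suffices, by Lemma~\ref{signlemma} with $j=0$ and $w=1$. \qed

\noindent\textsc{Proof of the lower bound in \eref{linearlaw}.}
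Choose $J$ with $v_J\le1/N$.
Let $\z$ be uniform on $U$, and let $Q_j\in\D_j$ contain $\z$.
Take $\tau=\tau\langle\chi_{Q_J},g\rangle$, where $g=\alpha\sum_{j\le J}\omega_ju_{Q_j}$ and the $\omega_j$ are independent uniform signs.

For $M\le N$, let $j\le J$ be the least index with $v_j\le1/M$.
Condition on $Q_j=Q$, let $\x_Q$ be the center of $Q$, and write $K=K_M(\x_Q,\circ)$.
The bias of $\gh_M(\x_Q)$ is a linear form in the signs, in which $\omega_j$ has coefficient $\alpha(\int Ku_Q-2^{-j\gamma})$.
So if $\int_Q|K|\le1/2$, the average of the squared bias is at least $\alpha^22^{-2j\gamma}/4$.

Suppose instead that $\int_Q|K|>1/2$.
As $|g|\le f/2$, the variance of $\gh_M(\x_Q)$ is
$$
\frac1M\left\{\int K^2f-\left(\int Kg\right)^2\right\}\ge\frac3{4M}\int K^2f\ge\frac3{8M}\int K^2\chi_{Q_J}.
$$
The conditional mean of $\chi_{Q_J}$ is $\chi_Q$, and $\int K^2\chi_Q\ge(\int|K|\chi_Q)^2\ge2^{2jq}/4$.
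So the average of the variance is at least $cv_j2^{2jq}=c2^{-2j\gamma}$.

In both cases the averaged mean square error at $\x_Q$ is at least $c2^{-2j\gamma}$.
As $\rho>2$, Jensen's inequality gives $\EE\,\R(\gh_M,\tau)\ge cv_j\ge c/M$.
It remains to sum over $M\le N$. \qed

\noindent\textsc{Proof of Theorem~\ref{knowntheo}(b).}
Put $a_M'=v_1(1-v_1)a_M$ and $w_j=v_j\,\#\{M:a_M'>v_{j+1}\}$. Then
$$
\sum_{j\ge0}w_j=\sum_M\ \sum_{j:\,v_{j+1}<a_M'}v_j\le\sum_M\frac{a_M'}{v_1(1-v_1)}\le1.
$$
So, with $Q_j=2^{-j}U$, there is a probability density $\pi\ge\sum_jw_j\chi_{Q_j}$ on $U$.
Let $f=(\one_U+\pi)/2$, and let $g$ be given by \eref{bumpsum} with independent uniform signs $\omega=(\omega_j)$.

Given $M$, choose $j\ge0$ with $v_{j+1}<a_M'\le v_j$.
Since the sequence is non-increasing, $M\le w_j/v_j$.
By Lemma~\ref{signlemma}, the function
$$
p_M(\omega)=\Prob_{\tau[f,g]}\bigl(\|\gh_M-g\|_\infty\ge\alpha(a_M')^{1/\rho}\bigr)
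$$
has mean at least $1/4$, whatever the estimator.
This gives $\R_M^*(f)\ge ca_M$.
Since $0\le p_M\le1$, Fatou's lemma gives $\EE\limsup_Mp_M\ge1/4$.
Hence $\limsup_Mp_M(\omega)\ge1/4$ for some $\omega$. \qed

\end{document}
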